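# Constant-Time On-Line Estimation of Square-Integrable Densities with Full Asymptotic MISE Efficiency

Claude

*Autonomous unpublished manuscript*

***Abstract*—The on-line density estimators of Hössjer and Holst lose a fixed fraction of efficiency, are analyzed for densities of known smoothness, and store the whole sample. For fixed integers $r\ge2$ and $s\ge0$, we construct a randomized estimator of the whole $s$th derivative of a density that is updated and evaluated in $O(1)$ unit-cost real operations. Whenever this derivative is square integrable, the mean integrated squared error (MISE) is asymptotically at most that of the off-line kernel estimator with the best bandwidth. This holds for each kernel with a square-integrable $s$th derivative that is nonnegative, or has order at most $r$ and a Fourier transform equal to one only at the origin. The bound is uniform over classes with uniformly small tails in space and frequency, and in this uniform sense no estimator can lower its constant. The storage is almost surely $o(n)$.**

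***Index Terms*—Efficiency, kernel density estimator, mean integrated squared error, on-line bandwidth selection, on-line density estimator, oracle inequality.**

## I. INTRODUCTION

Suppose that independent observations $X_1,X_2,\ldots$ from a density $f$ on the real line arrive one at a time, and that we wish to estimate $g=f^{(s)}$. Write $K_h=h^{-1}K(\cdot/h)$ and let $\|\cdot\|$ be the $L^2$ norm. Our benchmark is the off-line kernel estimator with the best possible bandwidth, whose risk is

$$R_n(K,f)=\inf_{h>0}E\Big\|\frac1n\sum_{i=1}^n (K_h)^{(s)}(\cdot-X_i)-g\Big\|^2. \tag{1}$$

Hall and Patil [8] call an estimator on-line if each update takes $O(1)$ operations. The recursive estimator of Wolverton and Wagner [22] is an example. For $s=0$ and second-order kernels its efficiency is $0.9295$, which is raised to about $0.9448$ in [8]. Hössjer and Holst [10, Theorem 1] recompute $M$ terms at each step and reach $0.99765$ with $M=2$. Their efficiency is below one for every fixed $M$, and their storage is of order $n$. For a kernel of order $r$, their theorem requires $r+s$ derivatives of $f$ and the optimal bandwidth constant.

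Later work treats optimal weights [11], [13] and bandwidth selection [4] for recursive estimators. In regression, Yang and Yao [23] carry several candidate bandwidths, at a cost proportional to their number, and bound the resulting loss of efficiency. Quan and Lin [15] obtain optimal rates with minimal order of memory, updating a growing number of series coefficients at each step. Sharp oracle properties without smoothness assumptions are known for off-line procedures, cf. Stone [20], Rigollet [16], Rigollet and Tsybakov [17], and Efromovich [6]. We know of no such result with bounded update time.

In this correspondence we construct an on-line estimator $\hat g_n$, depending only on $r$ and $s$, such that

$$E\|\hat g_n-g\|^2\le(1+o(1))R_n(K,f)$$

for every density with $g\in L^2$ and every kernel satisfying condition ii) of Section III. For $s=0$, the density may be discontinuous or unbounded, with arbitrarily heavy tails. Thus the integrated-risk version of [10, Theorem 1] is freed of its efficiency loss, its extra $r$ derivatives, its unknown constant, and its linear storage. Moreover, the $O(1)$ operations maintain the whole curve rather than one value. We treat only integrated risk, and show that the pointwise analog is false. The results are asymptotic, and the construction is not tuned for moderate $n$.

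We borrow several devices: binning [9], rebuilding a table in the background [14], collecting statistics before they are needed [15], [23], and sketching inner products [1], [3], [21]. We also use the principle that a quadratic risk can be estimated from fewer data than the function itself, cf. [2], [12]. Here it lets us choose the smoothing for time $n$ by time $O(n/\log n)$, so that almost all data can be binned on arrival at a sufficient resolution.

## II. DEFINITION OF THE ESTIMATOR

Fix integers $r\ge2$ and $s\ge0$. An operation is a real arithmetic operation, a comparison, an integer part, a uniform random draw, or an access to a directly addressed memory. Integer parts serve only for indexing and hashing. Storage is the number of cells in use. We put $\varphi_u(\omega)=\int e^{i\omega x}u(x)\,dx$ and $D_j=2^{(2s+1)j}$. The letters $c,C$ denote positive constants that may change from line to line.

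Let $\mathcal S_j$ be the space of square-integrable $C^{r+s-1}$ splines of degree $r+s$ with knots $2^{-j}\mathbb Z$. By the intertwining theorem of Donovan, Geronimo, and Hardin [5], there is a space $V_0$ with the following properties:

- $\mathcal S_a\subset V_0\subset\mathcal S_b$ for some $0\le a<b$;
- the dilates $V_j=\{u(2^j\cdot):u\in V_0\}$ increase with $j$;
- the integer translates of finitely many compactly supported functions form an orthonormal basis of $V_0$.

Let $\{B_{j,i}:i\in\mathbb Z\}$ be the dilated orthonormal basis of $V_j$, and $\Pi_j$ the orthogonal projection on $V_j$. Then

$$\|u-\Pi_ju\|^2\le C\int\min(1,|2^{-j}\omega|^{2r})|\varphi_u(\omega)|^2d\omega, \tag{2}$$

$$\sup|(u-\Pi_0u)^{(s)}|\le C\sup|u^{(s+1)}|. \tag{3}$$

For (2), apply Jackson's inequality for splines to the part of $u$ with frequencies below $2^j$, and $\|I-\Pi_j\|\le1$ to the rest. For (3), subtract a Taylor polynomial of degree $s$, noting that $\Pi_0$ is local and reproduces such polynomials.

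An observation $y$ is binned at level $j$ as

$$\xi_j(y)=(-1)^s\sum_iB_{j,i}^{(s)}(y)B_{j,i}.$$

This sum has $O(1)$ nonzero terms, and $\langle\xi_j(y),u\rangle=(-1)^s(\Pi_ju)^{(s)}(y)$. Hence

$$E\xi_j(X_1)=\Pi_jg,\qquad \|\xi_j(y)\|^2\le CD_j,\qquad \Pi_j\xi_l(y)=\xi_j(y)\quad(j\le l). \tag{4}$$

A *table* holds the nonzero coordinates of an element of $V_j$, with a list of their positions. The element can be evaluated at any point in $O(1)$ operations. It can be projected on any coarser level in $O(1)$ operations per entry, since a fine basis function meets $O(1)$ coarse ones and each inner product consists of $O(1)$ polynomial integrals.

Let $G$ be either the Dirac mass $\delta$ or a compactly supported step function with finitely many rational breakpoints and values. Define $A_ju=\Pi_j(G_{2^{-j}}*u)$ for $u\in V_j$. The matrix of $A_j$ is banded, periodic, and independent of $j$. A *filter* is a pair $(G,v)$ with $v$ rational and $v>\sup_y\|A_0\xi_0(y)\|^2$. By scaling, $\|A_j\xi_j(y)\|^2\le vD_j$. Thus, for $t=(G,v,j)$, the average of $N$ independent terms $A_j\xi_j(X_i)$ has risk at most

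$$\rho_N(t)=\|g-A_j\Pi_jg\|^2+vD_j/N. \tag{5}$$

The function $y\mapsto\|A_0\xi_0(y)\|^2$ is a continuous periodic piecewise polynomial, so a strict upper bound can be verified in finite time. We may therefore fix a program that lists all filters with their matrices. Let $\mathcal A_L$ consist of one fixed filter $(\delta,v_0)$ with $v_0\ge1$, together with those filters listed within $L$ operations that have $\int|G|\le L$, $1/L\le v\le L$, and at most $L$ nonzero entries per matrix column. The sets $\mathcal A_L$ increase, have at most $L+1$ members, and exhaust the filters. Put $j_0=\lceil\sqrt k\rceil$ and

$$\mathcal T_{k,L}=\{(G,v,j):(G,v)\in\mathcal A_L,\ j_0\le j\le k\}.$$

*Stage* $k$ is the time interval $(2^k,2^{k+1}]$. A *plan* for this stage consists of a power of two $L=L_k\in[4,k]$ and triples $t_0,\ldots,t_{L-1}\in\mathcal T_{k,L}$. Let $J=J_k$ be their largest level, and put

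$$\ell=2^k/L,\qquad N_p=2^k+p\ell .$$

For $N_p<n\le N_p+\ell$ we aim to report

$$\bar g_n=\frac1{N_p-2\ell}\sum_{\ell<i\le N_p-\ell}A_j\xi_j(X_i),\qquad t_p=(G,v,j). \tag{6}$$

If the stage has no plan, we put $\bar g_n=0$.

Stage $k$ is said to *claim* stage $\kappa$ if $\kappa\le k-2$ and $L_k\ge2^{k-\kappa}$. The claimed stages partition $(\ell,2^{k-1}]$. Cut $(2^{k-1},2^{k+1}]$ into *blocks* of length $\ell$. The claimed stages and the blocks are the *pieces* of stage $k$, and there are at most $2L$ of them. For each piece we form the table of $\sum\xi_J(X_i)$ over that piece. The following tasks run side by side.

1) *Planning.* With $n_k=\lfloor2^k/k\rfloor$, the plan for stage $k$ is computed during $(n_{k-1},n_k]$ by the rule of Section IV, in $O(1)$ operations per step. Since $n_k\le\ell$, the plan and its claims are recorded before any of its pieces begins.

2) *Accumulation.* An observation in stage $\kappa$ is added to the current block tables of stages $\kappa$ and $\kappa+1$. If stage $\kappa$ is claimed, the observation is also added to the piece table of one claimant with the largest $J_k$.

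3) *Conversion.* During $(2^{\kappa+1},3\cdot2^\kappa]$, the claimants of stage $\kappa$ are ordered by decreasing $J_k$. The piece table of each is obtained by projecting that of its predecessor. By (4), this is exact.

4) *Assembly.* During $(N_p-\ell,N_p]$, the tables of the pieces in $(\ell,N_p-\ell]$ are added. The sum is projected on level $j$, multiplied by $A_j$, and normalized, which gives (6). The necessary conversion periods are over, because $3\cdot2^{k-2}\le N_0-\ell$.

5) *Erasure.* An assembled table is erased during the $\ell$ steps after its period of use. The other tables of stage $k$ are erased during stage $k+1$.

Each conversion or assembly receives $C_0$ operations per step, where $C_0$ depends only on $r,s$ and is fixed below. A task that misses its deadline is abandoned. We report $\hat g_n=\bar g_n$ if all tasks needed for (6) were completed, and $\hat g_n=0$ otherwise.

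Only a bounded number of tasks are active at once, and erasing a table costs no more than a constant times writing it. Hence every update, and every evaluation of $\hat g_n(x)$, takes $O(1)$ operations for all data sequences.

## III. RISK EFFICIENCY

We consider a class $\mathcal F$ of densities and a kernel $K$ such that:

i) As $a\to\infty$,
$$\sup_{f\in\mathcal F}\Big(\int_{|x|>a}f(x)\,dx+\int_{|\omega|>a}|\omega|^{2s}|\varphi_f(\omega)|^2d\omega\Big)\to0.$$

ii) $K\in L^1$, $\int K=1$, $K^{(s)}\in L^2$, and $|1-\varphi_K(\omega)|\ge c\min(1,|\omega|^r)$ for all $\omega$.

Derivatives are understood in the weak sense. A single density satisfies i) exactly when $f^{(s)}\in L^2$. Since $|\varphi_f|\le1$, condition i) bounds $\|f\|$ and $\|g\|$ uniformly. The inequality in ii) holds for all nonnegative kernels. It also holds for all kernels of order at most $r$ with $\varphi_K(\omega)\ne1$ for $\omega\ne0$.

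Theorem 3 in Section IV shows that, under i), there are numbers $\lambda_k\to\infty$ and events $\Omega_k'\subset\Omega_k$ with the following properties, for all large $k$ and all $f\in\mathcal F$.

P1) $P(\Omega'_k)\ge1-e^{-ck^2}$. The plan for stage $k$ and the event $\Omega_k$ are jointly independent of $(X_i)_{i>n_k}$.

P2) On $\Omega_k$ a plan exists, $L\ge\lambda_k$, and for every $p$,
$$\rho_{N_p}(t_p)\le\frac{k+7}{k-7}\min_{t\in\mathcal T_{k,L}}\rho_{N_p}(t).$$

P3) On $\Omega'_k$, at most $C_12^k/L^2$ of the functions $B_{J,i}$ have one of $X_1,\ldots,X_{2^{k+1}}$ in their support. Here $C_1$ depends only on $r,s$.

We first show that finitely many filters can replace a kernel at all bandwidths, with a small relative error for every $g$.

*Lemma 1:* Assume ii) and let $\varepsilon>0$. There is a finite set $\mathcal B$ of filters such that, for each $h>0$, some $(G,v)\in\mathcal B$ and $j\in\mathbb Z$ satisfy

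$$\|g-A_j\Pi_jg\|^2\le(1+\varepsilon)\|g-K_h*g\|^2\quad\text{for all }g\in L^2,$$

$$vD_j\le(1+\varepsilon)\|K^{(s)}\|^2h^{-2s-1}.$$

*Proof:* Let $\eta>0$. Take an even smooth function $0\le\chi\le1$ that equals one near zero and has small support. Take $\psi\in C_c^\infty$ with $\psi(-\omega)=\overline{\psi(\omega)}$, close to $\varphi_K$ both uniformly and in $L^2(\omega^{2s}d\omega)$. Define a real Schwartz function $H$ by $\varphi_H=\chi+(1-\chi)\psi$. Then $1-\varphi_H=(1-\chi)(1-\psi)$, and $|1-\varphi_K|$ is bounded below on the support of $1-\chi$. Choosing first $\chi$ and then $\psi$, we obtain

$$|1-\varphi_H|\le(1+\eta)|1-\varphi_K|,\qquad\|H^{(s)}\|\le(1+\eta)\|K^{(s)}\|. \tag{7}$$

For $M\ge1$, choose $j$ with $2^jh\in[M,2M)$. By scaling we may suppose that $j=0$ and $h\in[M,2M]$. Write $\Pi=\Pi_0$, $Tu=H_h*u$, and

$$W^2=\int\min(1,|h\omega|^{2r})|\varphi_g(\omega)|^2d\omega\le C\|g-K_h*g\|^2, \tag{8}$$

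where the inequality follows from ii). From (2),

$$\|(I-\Pi)g\|\le CW,\qquad\|(I-\Pi)Tg\|\le C_HM^{-r}W,$$

and $\|T(I-\Pi)\|=\|(I-\Pi)T^*\|\le C_HM^{-r}$, with $C_H$ independent of $M$ and $g$. Since $T-\Pi T\Pi=(I-\Pi)T+\Pi T(I-\Pi)^2$, it follows that

$$\|Tg-\Pi T\Pi g\|\le C_HM^{-r}W. \tag{9}$$

For $\|u\|=1$, (3) and the Cauchy–Schwarz inequality give

$$|\langle T\xi_0(y),u\rangle|=|(\Pi T^*u)^{(s)}(y)|\le\|(H_h)^{(s)}\|+C\|(H_h)^{(s+1)}\|.$$

Therefore

$$\sup_y\|\Pi T\xi_0(y)\|\le(1+C_H/M)\|H^{(s)}\|h^{-s-1/2}. \tag{10}$$

The family $\{H_h:M\le h\le2M\}$ is compact in the norm $\int(1+|x|^r)|u(x)|\,dx$. Its members have moments $(1,0,\ldots,0)$ of orders $0,\ldots,r-1$. For any $\eta'>0$, it has a finite $\eta'$-net of rational step functions with the same moments. Indeed, rational step functions are dense, and the small rational errors in their moments can be removed with $r$ fixed rational step functions dual to $1,\ldots,x^{r-1}$.

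For a net point $G$ within $\eta'$ of $H_h$, Taylor's formula gives $|\varphi_G-\varphi_{H_h}|\le\eta'\min(1,|\omega|^r)$. Hence

$$\|(G-H_h)*\Pi g\|\le\|(G-H_h)*g\|+\eta'\|(I-\Pi)g\|\le C\eta'W,$$

and $\|(G-H_h)*\xi_0(y)\|\le C\eta'$.

Combine these bounds with (7)–(10), taking $\eta$ small, then $M$ large, then $\eta'$ small. This gives the first assertion, and also

$$\sup_y\|A_0\xi_0(y)\|^2\le(1+\varepsilon/2)\|K^{(s)}\|^2h^{-2s-1}.$$

As $h$ ranges over a compact interval, finitely many rational values of $v$ suffice for the second assertion. ∎

*Theorem 1:* The estimator $\hat g_n$ takes $O(1)$ operations per update and per evaluation. For every $\mathcal F$ and $K$ satisfying i) and ii),

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\frac{E\|\hat g_n-f^{(s)}\|^2}{R_n(K,f)}\le1. \tag{11}$$

For each density with $f^{(s)}\in L^2$, the storage at time $n$ is almost surely $o(n)$. If $f$ also has compact support, the storage is almost surely

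$$O\big((nR_n(K,f))^{1/(2s+1)}\log^4n\big). \tag{12}$$

*Proof:* The operation count was given in Section II. Until we turn to storage, all bounds are uniform over $\mathcal F$.

*The benchmark.* Put

$$\bar R_n=\inf_{h>0}\big\{\|g-K_h*g\|^2+\|K^{(s)}\|^2/(nh^{2s+1})\big\}.$$

The risk in (1) equals the expression in braces minus $\|K_h*g\|^2/n$, so $0\le\bar R_n-R_n\le C/n$. By i), $|\varphi_f|\ge1/2$ on a fixed neighborhood of zero. With ii), this gives $\|g-K_h*g\|^2\ge c\min(1,h^{2r})$. Condition i) also gives $\|g-K_h*g\|\to0$ as $h\to0$. Consequently,

$$cn^{-2r/(2r+2s+1)}\le\bar R_n\to0,\qquad R_n/\bar R_n\to1. \tag{13}$$

Fix $\varepsilon>0$ and take $\mathcal B$ from Lemma 1. For $2^k\le N\le2^{k+1}$, some $t=(G,v,j)$ with $(G,v)\in\mathcal B$ satisfies $\rho_N(t)\le(1+2\varepsilon)\bar R_N$. For large $k$ we have $j\le k$, since otherwise $\rho_N(t)\ge v$, contrary to (13). If $j<j_0$, then $A_j\Pi_jg\in V_{j_0}$, so

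$$\rho_N(\delta,v_0,j_0)\le\rho_N(t)+v_0D_{j_0}/N.$$

The last term is $N^{-1+o(1)}=o(\bar R_N)$. Finally, $\mathcal B\subset\mathcal A_L$ for all large $L$. Thus P2) gives, on $\Omega_k$ and for large $k$,

$$\rho_{N_p}(t_p)\le(1+3\varepsilon)\bar R_{N_p}. \tag{14}$$

*The risk of (6).* By P1) and $\ell\ge n_k$, the risk of $\bar g_n$, conditional on the plan and on the indicator of $\Omega_k$, is at most $(1-2/L)^{-1}\rho_{N_p}(t_p)$. Also $\bar R_{N_p}\le(n/N_p)\bar R_n\le(1+1/L)\bar R_n$.

Off $\Omega_k$ the conditional risk is at most $2(1+k)^2\|g\|^2+2(k+v_0)D_k=e^{O(k)}$, whether or not a plan exists. By P1), P2), and (14),

$$E\|\bar g_n-g\|^2\le(1+3\varepsilon+o(1))\bar R_n+e^{O(k)-ck^2}. \tag{15}$$

*The deadlines.* On $\Omega'_k$, each piece table of stage $k$, and each sum of such tables, has at most $C_12^k/L^2$ entries. An assembly adds at most $2L$ tables, projects once, and spends $O(L)$ operations per entry on $A_j$. Its cost is at most $C\ell$.

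If $\Omega'_{k'}$ holds for all claimants $k'$ of stage $\kappa$, the projections in its conversion cost at most

$$C\sum_{k'}2^{k'}/L_{k'}^2\le C\sum_{k'\ge\kappa+2}2^{2\kappa-k'}\le C2^\kappa.$$

Ordering the $O(\log\kappa)$ claimants also costs $O(2^\kappa)$. These constants depend only on $r,s$, and we fix $C_0$ large enough to cover them.

For large $k$, every claimant of a stage claimed by $k$ lies in $[k/2,2k]$. Hence $P(\hat g_n\ne\bar g_n)\le e^{-ck^2}$, and on this event the loss is $\|g\|^2$. Together with (13) and (15), this proves (11).

*Storage.* Fix $f$. By the Borel–Cantelli lemma, almost surely $\Omega'_k$ holds for all large $k$, so $L_k\to\infty$. Let $n$ lie in stage $\kappa$. Planning uses $n^{o(1)}$ cells, by Theorem 3.

Each of the stages $k=\kappa-1,\kappa,\kappa+1$ holds at most $2L_k$ piece tables and $O(1)$ other tables. These occupy $O(2^k/L_k)=o(n)$ cells. A stage $k\ge\kappa+2$ holds tables only if $L_k\ge2^{k-\kappa}$, and then it holds $O(\log L_k)$ of them. They occupy at most

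$$C2^kL_k^{-2}\log L_k\le C2^\kappa2^{-(k-\kappa)/2}L_k^{-1/4}$$

cells. The sum over $k$ is $o(n)$. The workspace of a projection is at most a constant times its input, so the total is $o(n)$.

If $f$ has compact support, a piece table has $O(2^J)$ entries, and stage $k$ uses $O(k2^J)$ cells. There are $O(\log\log n)$ stages holding tables, and for these $k=O(\log n)$ and $N_p\le4kn$. Since $\bar R_N$ is nonincreasing and $N\bar R_N$ is nondecreasing, (14) and $v\ge1/k$ give

$$D_J\le k\max_pN_p\rho_{N_p}(t_p)\le Ck^2n\bar R_n.$$

This yields (12). The planning storage is negligible by (13). ∎

For $0<\gamma<1/4$ and small $\eta>0$, let $K^{\eta,\gamma}$ be the kernel whose transform is even and continuous, equals $1-\eta|\omega|^r$ on $[0,1+\gamma]$, is linear on $[1+\gamma,1+2\gamma]$, and vanishes beyond. It satisfies ii), since a compactly supported Lipschitz function has an integrable Fourier transform.

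*Corollary 1:* Let $\beta$ be an integer with $s<\beta\le r+s$.

a) If $f^{(r+s)}\in L^2$, then $E\|\hat g_n-g\|^2=o(n^{-2r/(2r+2s+1)})$.

b) If $f^{(\beta)}\in L^2$ and $f$ has compact support, the storage is almost surely $O(n^{1/(2\beta+1)}\log^4n)$.

c) If $s=0$ and $\mathcal F$ is a tight class of densities with $\|f^{(\beta)}\|^2\le Q$, then

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}n^{\frac{2\beta}{2\beta+1}}E\|\hat g_n-f\|^2\le(2\beta+1)Q^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)(2\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}}.$$

*Proof:* For a), the squared bias with $K=K^{\eta,\gamma}$ is at most $\eta^2h^{2r}\|f^{(r+s)}\|^2+o(h^{2r})$, while $\|K^{(s)}\|$ is bounded in $\eta$. Take $h=an^{-1/(2r+2s+1)}$, apply (11), and let $\eta\to0$ and then $a\to\infty$.

For b) and c), take $\varphi_K=(1-|\omega|^{\beta-s})_+$. The squared bias is at most $h^{2(\beta-s)}\|f^{(\beta)}\|^2$, and for $s=0$ we have $\|K\|^2=2\beta^2/(\pi(\beta+1)(2\beta+1))$. Minimize over $h$ and use (12) or (11). ∎

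By a), the limiting risk efficiency defined in [10] is infinite under the integrated-risk assumptions made there. This reflects the familiar gain from kernels with a small $r$th moment at a fixed smooth density. The substance of (11) is its validity for rough densities and its uniformity. The exponent in b) is the one found necessary for regression in [15]. The constant in c) is Pinsker's, which is the minimax constant over the whole Sobolev ball for unrestricted estimators [19].

A standard Bayesian argument shows that the constant in (11) is best possible, even off-line.

*Theorem 2:* For each $\varepsilon>0$ there are $\mathcal F$ and $K$ satisfying i) and ii) such that every sequence of estimators $g_n^\circ$ based on $X_1,\ldots,X_n$ has

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\frac{E\|g_n^\circ-f^{(s)}\|^2}{R_n(K,f)}\ge1-\varepsilon.$$

*Proof:* Fix a small $\gamma>0$ and choose three compactly supported $C^\infty$ functions:

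- a density $f_0$ that equals $1-3\gamma$ on $[-\gamma,1+\gamma]$ and is positive on $[2,3]$;
- a density $\chi$ supported in $[2,3]$;
- a function $0\le w\le1$ that equals one on $[0,1]$ and vanishes outside $[-\gamma,1+\gamma]$.

Put $\psi_i(x)=\sqrt2\sin(\pi ix)$, $c_i=\int w\psi_i$, $q=\lfloor n^{1/(2r+2s+1)}\rfloor$, and

$$f_\theta=f_0+\sum_{i=1}^q\theta_i(w\psi_i-c_i\chi),\qquad|\theta_i|\le1/(\gamma\sqrt n).$$

Since $\sup|f_\theta-f_0|=O(q/\sqrt n)\to0$, these are densities for large $n$. They have a common compact support, and $\|f_\theta^{(r+s)}\|$ is bounded because $q^{2r+2s}\sum\theta_i^2\le\gamma^{-2}$. Their union $\mathcal F$ over large $n$ therefore satisfies i).

Give the $\theta_i$ independent priors with density proportional to $\cos^2(\pi\gamma\sqrt n\,\theta_i/2)$, whose Fisher information is $\pi^2\gamma^2n$. The information on $\theta_i$ in one observation is at most $(1+o(1))\{(1+4\gamma)/(1-3\gamma)+Cc_i^2\}$, and $c_i\to0$. The functions $\psi_i^{(s)}$ are orthogonal on $[0,1]$, with norms $(\pi i)^s$. Bessel's inequality and the van Trees inequality [7], applied to each coordinate, bound the Bayes risk below by

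$$(1-O(\gamma)-o(1))\Delta_n,\qquad\Delta_n=\frac{\pi^{2s}q^{2s+1}}{(2s+1)n}.$$

Now take $K=K^{\eta,\gamma}$ and $h=1/(\pi q)$. The integrated variance is at most $(1+2\gamma)^{2s+1}\Delta_n$. Frequencies with $|h\omega|\le1+\gamma$ contribute at most $\eta^2h^{2r}\|f_\theta^{(r+s)}\|^2\le C_\gamma\eta^2\Delta_n$ to the squared bias. The other frequencies contribute $o(\Delta_n)$, because there $|\omega\pm\pi i|\ge\gamma|\omega|/(1+\gamma)$ for $i\le q$, and the transforms of $w$, $\chi$, and $f_0$ decrease faster than any power. Choose $\gamma$ and then $\eta$ small. ∎

*Remark:* No estimator satisfies the pointwise analog of (11), even for individual densities. Let $s=0$ and let $K$ be the Epanechnikov kernel. Choose a $C^2$ density $f_0$ with $f_0>\gamma>0$ on $[-1,1]$ and $f_0''(0)>\gamma$. Consider the complete metric space of densities $f_0+u$, with $u$ supported in $[-1,1]$ and $\|u\|_{C^2}\le\gamma$. For each of them, the bias at zero is positive for small $h$ and negative for large $h$. Some bandwidth thus has zero bias, cf. [18], and mean-squared error $O(1/n)$.

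Suppose that an estimator had error $O(1/n)$ at each of these densities. Its risk is lower semicontinuous in $f$ by Fatou's lemma, so Baire's theorem would make the bound uniform on an open set. For large $n$, that set contains two densities differing by $cn^{-2/5}\psi(n^{1/5}x)$, where $\psi\in C_c^\infty$, $\int\psi=0$, and $\psi(0)=1$. Their $\chi^2$ divergence is $O(1/n)$. Le Cam's two-point bound then gives an error of order at least $n^{-4/5}$, a contradiction.

## IV. BANDWIDTH SELECTION

It remains to define the plans, which select the bandwidth and the shape of the filter together. For $t=(G,v,j)\in\mathcal T_{k,k}$ and $j_0\le l<k$, put

$$a_t=\|\Pi_jg-A_j\Pi_jg\|^2,\qquad e_l=\|(\Pi_{l+1}-\Pi_l)g\|^2.$$

By orthogonality,

$$\rho_N(t)=\|g-\Pi_{j_0}g\|^2-\sum_{l=j_0}^{j-1}e_l+a_t+vD_j/N. \tag{16}$$

The first term does not depend on $t$. Each of the $O(k^2)$ other unknowns has the form $\theta=\|EZ(X_1)\|^2$. For $a_t$ we take $Z=\xi_j-A_j\xi_j$ and call $j$ its level. For $e_l$ we take $Z=\xi_{l+1}-\xi_l$ and call $l$ its level. In the basis of $V_j$ or $V_{l+1}$, respectively, $Z(y)$ has $O(k)$ nonzero coordinates.

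We compress these vectors by the sketch of [3], [21], with $b=2^{j_0}$ buckets. Draw a cubic and a linear polynomial with independent coefficients uniform on $[0,1]$. Coordinate $i\in\mathbb Z$ receives the sign $+1$ if the fractional part of the cubic at $i$ is below $1/2$, and $-1$ otherwise. Its bucket is the integer part of $b$ times the fractional part of the linear polynomial at $i$. Let $Sz\in\mathbb R^b$ be the vector of signed bucket sums of $z$.

A nonsingular integer Vandermonde matrix preserves the uniform law on the torus. The signs are therefore four-wise independent and the buckets pairwise independent. Expanding the square gives

$$E\langle Sz,Sz'\rangle=\langle z,z'\rangle,\qquad\operatorname{Var}\langle Sz,Sz'\rangle\le2\|z\|^2\|z'\|^2/b. \tag{17}$$

Let $m=\lfloor2^k/k^7\rfloor$. The *pilot sample* consists of $X_{n_{k-1}+ik^3}$ for $i=1,\ldots,2k^2m$. Split it into $k^2$ groups of size $2m$, each with an independent sketch. In each group compute $Y=\langle S\bar Z,S\bar Z'\rangle$, where $\bar Z$ and $\bar Z'$ are the means of $Z$ over the two halves of the group. Let $\hat\theta$ be a median of these $k^2$ values. For $a=0,\ldots,k$, also record the pilot frequency $\hat\tau_a$ of $\{|X|>2^a\}$. Define

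$$\hat\rho_N(t)=-\sum_{l=j_0}^{j-1}\hat e_l+\hat a_t+vD_j/N.$$

For each power of two $L\in[4,k]$, let $t_p$ minimize $\hat\rho_{N_p}$ over $\mathcal T_{k,L}$ for $p=0,\ldots,L-1$, and let $J$ be the largest selected level. Call $L$ *feasible* if

$$\min_{0\le a\le k}\big(2^{a+J-k}+\hat\tau_a\big)\le L^{-2}. \tag{18}$$

The plan is given by the largest feasible $L$. If no $L$ is feasible, or $k$ is below a fixed $k_0$, there is no plan. Condition (18) lets the accuracy $L$ grow only as fast as the tables become small relative to the sample. This is how the update time stays bounded for arbitrarily rough or heavy-tailed densities.

*Theorem 3:* For $k_0$ large enough, this rule can be carried out during $(n_{k-1},n_k]$ with $O(1)$ operations per step and $2^{O(\sqrt k)}$ cells. Under i), it has properties P1)–P3).

*Proof:* By linearity, only the sketched sums have to be stored. They take $O(k^4b)$ cells. A pilot observation costs $O(k^3)$ operations, which are spread over the next $k^3$ steps. The pilot sample spans $O(2^k/k^2)$ steps, whereas $n_k-n_{k-1}\sim2^{k-1}/k$. The remaining computations, including erasure, cost $k^{O(1)}b$ and fit in the rest of the interval.

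*Accuracy of the sketches.* Let $\|u\|=1$ and $w=(\Pi_lu)^{(s)}$. Locality and scaling give $\sup|w|\le CD_l^{1/2}$ and $\|w\|\le C2^{ls}$. Hence

$$E\langle\xi_l(X_1),u\rangle^2=\int w^2f\le\|f\|\,\|w\|\sup|w|\le C2^{-l/2}D_l. \tag{19}$$

Consider an unknown $\theta$ of level $l$. Its vector $Z$ is the image of $\xi_l$ or $\xi_{l+1}$ under an operator of norm at most $k+1$. Let $\mu$ and $\Sigma$ be the mean and covariance of $Z(X_1)$. With $\sigma^2=Ck^2D_l$, (4) and (19) give $\operatorname{tr}\Sigma\le\sigma^2$ and $\|\Sigma\|\le2^{-l/2}\sigma^2$.

By (17), $EY=\theta$ and

$$\begin{aligned}\operatorname{Var}Y&\le\frac{2\langle\Sigma\mu,\mu\rangle}m+\frac{\operatorname{tr}\Sigma^2}{m^2}+\frac2b\Big(\theta+\frac{\sigma^2}m\Big)^2\\&\le C2^{-j_0/2}\Big(\theta+\frac{\sigma^2}m\Big)^2\le Ck^{18}2^{-j_0/2}(\theta+2^{-k}D_l)^2.\end{aligned}$$

Since $k^{22}2^{-j_0/2}\to0$, Chebyshev's inequality shows that $|Y-\theta|\le k^{-2}(\theta+2^{-k}D_l)$ with probability at least $3/4$, for large $k$. By Hoeffding's inequality,

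$$|\hat\theta-\theta|\le k^{-2}(\theta+2^{-k}D_l) \tag{20}$$

except with probability at most $e^{-k^2/8}$.

Let $\Omega_k$ be the event that (20) holds for all unknowns and that each $\hat\tau_a$ is within $k^{-2}$ of its mean. Let $\Omega'_k$ require in addition the same accuracy for the frequencies of $\{|X|>2^a\}$ among $X_1,\ldots,X_{2^{k+1}}$. Hoeffding's inequality and a union bound give the probability estimate in P1). The independence in P1) holds by construction.

*Accuracy of the selection.* Work on $\Omega_k$. Let $t,t'\in\mathcal T_{k,k}$ have levels $j\le j'$, and let $2^k\le N\le2^{k+1}$. The difference $\hat\rho_N(t)-\hat\rho_N(t')$ involves only the estimates of $a_t$, $a_{t'}$, and $e_l$ for $j\le l<j'$. We have

$$a_t+\sum_{l=j}^{j'-1}e_l\le\rho_N(t),\qquad a_{t'}\le\rho_N(t').$$

Since the variance constant of $t'$ is at least $1/k$, we also have

$$2^{-k}\Big(D_j+D_{j'}+\sum_{l=j}^{j'-1}D_l\Big)\le3\cdot2^{-k}D_{j'}\le6k\rho_N(t').$$

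Thus (16) and (20) give

$$\big|\hat\rho_N(t)-\hat\rho_N(t')-\rho_N(t)+\rho_N(t')\big|\le\frac7k\big(\rho_N(t)+\rho_N(t')\big).$$

Applied to minimizers of $\hat\rho_N$ and $\rho_N$, this proves the inequality in P2) for every $L$, feasible or not.

*Feasibility.* Fix $L$. By the inequality just proved, $\rho_{N_p}(t_p)\le2\rho_{2^k}(\delta,v_0,j_0)$ for large $k$. The right side tends to zero uniformly over $\mathcal F$, by (2) and i). Since $v\ge1/L$,

$$2^{J-k}\le2^{-k}D_J\le2L\max_p\rho_{N_p}(t_p)\to0.$$

By i), there is a fixed $a$ with $P(|X_1|>2^a)\le1/(2L^2)$ for all $f\in\mathcal F$. Hence (18) holds on $\Omega_k$ for all $k$ beyond a bound depending only on $L$ and $\mathcal F$. As $L$ was arbitrary, this provides the sequence $\lambda_k$ and completes P2).

*Size of the tables.* For the chosen plan, let $a$ attain the minimum in (18). At most $C2^{a+J}\le C2^k/L^2$ basis functions of level $J$ meet $[-2^a,2^a]$. On $\Omega'_k$, the number of the first $2^{k+1}$ observations outside this interval is at most

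$$2^{k+1}(\hat\tau_a+2k^{-2})\le6\cdot2^k/L^2.$$

Each of them lies in a bounded number of supports. These constants depend only on the basis, which proves P3). ∎

## REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, vol. 58, pp. 137–147, 1999.

[2] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: Sharp best order of convergence estimates," *Sankhyā A*, vol. 50, pp. 381–393, 1988.

[3] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *Theor. Comput. Sci.*, vol. 312, pp. 3–15, 2004.

[4] F. Comte and N. Marie, "Bandwidth selection for the Wolverton–Wagner estimator," arXiv:1902.00734, 2019.

[5] G. C. Donovan, J. S. Geronimo, and D. P. Hardin, "Intertwining multiresolution analyses and the construction of piecewise-polynomial wavelets," *SIAM J. Math. Anal.*, vol. 27, pp. 1791–1815, 1996.

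[6] S. Efromovich, "Adaptive estimation of and oracle inequalities for probability densities and characteristic functions," *Ann. Statist.*, vol. 36, pp. 1127–1155, 2008.

[7] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[8] P. Hall and P. Patil, "On the efficiency of on-line density estimators," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1504–1512, 1994.

[9] P. Hall and M. P. Wand, "On the accuracy of binned kernel density estimators," *J. Multivariate Anal.*, vol. 56, pp. 165–184, 1996.

[10] O. Hössjer and U. Holst, "On-line density estimators with high efficiency," *IEEE Trans. Inform. Theory*, vol. 41, pp. 829–833, 1995.

[11] E. Kong and Y. Xia, "On the efficiency of online approach to nonparametric smoothing of big data," *Statist. Sinica*, vol. 29, pp. 185–201, 2019.

[12] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Advances in Neural Information Processing Systems*, vol. 31, 2018.

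[13] A. Mokkadem, M. Pelletier, and Y. Slaoui, "The stochastic approximation method for the estimation of a multivariate probability density," *J. Statist. Plann. Inference*, vol. 139, pp. 2459–2478, 2009.

[14] M. H. Overmars, *The Design of Dynamic Data Structures*. Berlin: Springer, 1983.

[15] M. Quan and Z. Lin, "Optimal one-pass nonparametric estimation under memory constraint," arXiv:2208.08668, 2022.

[16] P. Rigollet, "Adaptive density estimation using the blockwise Stein method," *Bernoulli*, vol. 12, pp. 351–370, 2006.

[17] P. Rigollet and A. B. Tsybakov, "Linear and convex aggregation of density estimators," *Math. Methods Statist.*, vol. 16, pp. 260–280, 2007.

[18] S. R. Sain and D. W. Scott, "Zero-bias locally adaptive density estimators," *Scand. J. Statist.*, vol. 29, pp. 441–460, 2002.

[19] M. Schipper, "Optimal rates and constants in $L_2$-minimax estimation of probability density functions," *Math. Methods Statist.*, vol. 5, pp. 253–274, 1996.

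[20] C. J. Stone, "An asymptotically optimal window selection rule for kernel density estimates," *Ann. Statist.*, vol. 12, pp. 1285–1297, 1984.

[21] M. Thorup and Y. Zhang, "Tabulation based 4-universal hashing with applications to second moment estimation," in *Proc. 15th ACM–SIAM Symp. Discrete Algorithms*, 2004, pp. 615–624.

[22] C. Wolverton and T. Wagner, "Asymptotically optimal discriminant functions for pattern classification," *IEEE Trans. Inform. Theory*, vol. IT-15, pp. 258–265, 1969.

[23] Y. Yang and F. Yao, "Online estimation for functional data," arXiv:2111.02750, 2021.
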